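# Propositional Logic Cannot Be Compiled into Generators of Models, Assuming Super-Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of propositional models can be described by a formula that they satisfy, or by a program that produces them. We compare the space efficiency of these two descriptions. Assume that NP is hard on average for co-nondeterministic circuits of subexponential size. Then there are 3-CNF formulae of size $\mathrm{poly}(\lambda)$, with $\lambda$ designated letters, such that all $2^\lambda$ assignments to these letters extend to models. Yet a randomized program of $S$ bits, running in time $2^{\lambda^2}$, produces models for at most $S^3\,\mathrm{poly}(\lambda)$ of the assignments, except with probability $2^{-\lambda^2}$. The program may depend arbitrarily on the formula and may choose which models to produce. By this measure it is only polynomially better than a stored list of models.

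If the hard problem also has few witnesses on average, we show that enumeration and uniform sampling of models admit no polynomial-size compilation, and that Markov networks have no polynomial-size approximation by Bayesian networks with hidden variables. These assumptions all follow from Rudich's conjecture that super-bits exist.

## 1. Introduction

Cadoli, Donini, Liberatore, and Schaerf (2000) rank knowledge representation formalisms by the space they need to represent a set of models or of theorems. They consider two uses of a knowledge base: checking a given model and proving a given formula. In this paper we study a third use, which is *producing* models. A knowledge base describing plans, timetables or configurations is often consulted in this way.

**Example 1** *A ward needs exactly one of Ann and Bob by day, and exactly one of Cleo and Dan by night. The admissible rosters are the models of*

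$$(ann \leftrightarrow \neg bob)\wedge(cleo \leftrightarrow \neg dan).$$

*We could instead store the four rosters, or the program "toss a coin for each shift". With $r$ shifts the list has $2^r$ entries, while the formula and the program remain short.*

We call such a program a *generator*. Turning a formula into a generator is NP-hard, but this cost is paid once and off-line. The question of space efficiency is whether a small generator *exists*.

### 1.1 State of the Art

The standard proof that a knowledge base cannot be compiled is due to Selman and Kautz (1996). It fixes one knowledge base for each input length and encodes the instances of a hard problem in the queries. Gogic, Kautz, Papadimitriou, and Selman (1995) used this method to compare formalisms, and Cadoli et al. (2000) turned it into a classification. It also covers model enumeration in target languages that support conditioning (Darwiche & Marquis, 2002), and autoregressive models without latent variables (Lin, Jaech, Li, Gormley, & Eisner, 2021).

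For general samplers, hardness results concern the time needed to *find* one, from a description of the distribution (Jerrum, Valiant, & Vazirani, 1986; Long & Servedio, 2010) or from examples (De, Diakonikolas, & Servedio, 2012). Size lower bounds are known for restricted samplers, such as bounded-depth circuits (Lovett & Viola, 2012).

Two works are closest to ours. Shaltiel and Silbak (2024) construct, under a hardness assumption, functions whose input-output pairs a small circuit can sample only within a short list. Their functions take more resources to evaluate than the sampler is given, whereas a space efficiency separation needs the opposite. Bitansky and Lin (2018) consider *incompressible problems*, whose solutions resist all polynomial-size circuits. They take the existence of such problems as an assumption.

### 1.2 Goal

We want a short formula that defeats generators much larger than itself, whatever their structure. The usual method does not apply, because a generator receives no query in which an instance could be encoded.

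**Example 2** *Consider a formula stating that an assignment $w$ satisfies a sequence $x$ of $r$ three-literal clauses, where both $x$ and $w$ are encoded by letters. Clausal inference from this formula is not compilable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Its models are nevertheless easy to generate uniformly: draw $w$, and then draw $r$ clauses that $w$ satisfies.*

Placing a public key in the formula does not help either, since the generator can store the secret key.

### 1.3 Results

We assume that some NP problem has no short certificates for its negative answers, even if errors are allowed on a small fraction of the instances. This is an average-case form of $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

1. Under the subexponential form of the assumption, there are polynomial-size 3-CNF formulae whose models take all $2^\lambda$ values on $\lambda$ designated letters. A generator of size $S$ and time $2^{\lambda^2}$ reaches only $S^3\,\mathrm{poly}(\lambda)$ values, up to negligible probability (Corollary 1).
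2. Under the same assumption, this bound holds for every knowledge base of size $S$ that implies the formula and belongs to a formalism with tractable clausal inference (Theorem 7).
3. Under the corresponding assumption with a SAT oracle, the bound holds for every propositional formula that soundly approximates a certain default theory (Theorem 8).
4. If the hard problem has few witnesses on average, superpolynomial hardness suffices to rule out polynomial-size compilation for model enumeration and for uniform sampling. It also separates Markov networks from Bayesian networks with hidden variables (Theorems 6, 9 and 10).

Rudich's (1997) conjecture implies the assumptions of items 1, 2 and 4.

### 1.4 Outline

Section 2 defines generators and states the assumptions. Section 3 recalls two constructions from pseudorandomness. In Section 4 we show how compressing a table of answers yields certificates for negative answers. Section 5 proves the main theorems, Section 6 applies them, and Section 7 discusses related techniques and open questions.

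## 2. Notations and Assumptions

Logarithms are in base two, random choices are uniform unless specified, and $\mathrm{poly}(\cdot)$ denotes a fixed polynomial. Sizes of knowledge bases are in bits. An interpretation is written as a bit string, in a fixed order of the letters. The *distance* between two distributions is the largest difference between the probabilities they give to an event.

**Definition 1 (Generator)** *Fix a universal probabilistic Turing machine with polynomial overhead. A generator of size $S\ge1$ and time $\tau$ is a program of at most $S$ bits, run without input and stopped after $\tau$ steps.*

A generator may output strings that are not models. No bound is placed on the effort spent in constructing it.

Circuits have fan-in two, and their size counts inputs and gates. By adding a letter for each gate, a circuit becomes a 3-CNF formula of polynomial size whose models correspond one-to-one to the accepted inputs.

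A nondeterministic circuit $V(x,w)$, with $x\in\{0,1\}^N$, computes the function $f$ that is 1 on $x$ iff $V(x,w)=1$ for some $w$. Such a $w$ is a *witness* of $x$.

**Definition 2 (Hard circuit)** *$V$ is $(s,H)$-hard if it has size at most $s$, and every nondeterministic circuit of size at most $H$ differs from $1-f$ on more than a fraction $1/s$ of $\{0,1\}^N$. It is sparse if the average number of witnesses of $x$ is at most 1.*

**Assumption 1** *For every $c$ there are arbitrarily large $s$ for which an $(s,s^c)$-hard circuit exists.*

**Assumption 2** *For some $\varepsilon>0$ and all large $s$, an $(s,2^{s^\varepsilon})$-hard circuit exists.*

The *sparse version* of either assumption requires the circuits to be sparse as well.

A *super-bit* (Rudich, 1997; see also Tzameret & Zhang, 2023) is a family of functions $g:\{0,1\}^m\to\{0,1\}^{m+1}$ with polynomial-size circuits and the following property. For some $\varepsilon>0$, all large $m$ and all $\sigma<2^{m^\varepsilon}$, every nondeterministic circuit $Q$ of size at most $\sigma$ satisfies

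$$\Pr_u[Q\text{ accepts }u]-\Pr_r[Q\text{ accepts }g(r)]<1/\sigma .$$

Rudich conjectured that a construction based on subset sum is a super-bit. The next proof adapts the hashing technique of Impagliazzo and Levin (1990).

**Theorem 1** *If a super-bit exists, the sparse versions of Assumptions 1 and 2 hold.*

*Proof.* For $0\le\ell\le m$ we define a circuit $V_\ell$, computing a function $f_\ell$. An instance is a triple $(e,h,y)$, where $e:\mathbb F_2^\ell\to\mathbb F_2^m$ is affine, $h:\mathbb F_2^{m+1}\to\mathbb F_2^{\ell+3}$ is linear, and $y\in\mathbb F_2^{\ell+3}$. A witness is a $w\in\mathbb F_2^\ell$ with $h(g(e(w)))=y$. The average number of witnesses is $1/8$, so $V_\ell$ is sparse.

Choose $s=\mathrm{poly}(m)$ that bounds the sizes of these circuits and satisfies $16(m+1)\sqrt{17/s}\le1/8$. Suppose that no $V_\ell$ is $(s,H)$-hard, and let $C_\ell$ be a circuit of size at most $H$ showing this. For $u\in\{0,1\}^{m+1}$, let $\mathrm{err}_\ell(u)$ be the probability, over $e$ and $h$, that $C_\ell$ differs from $1-f_\ell$ on $(e,h,h(u))$.

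Let $\nu$ be a measure on the strings $u$, with total mass at most 1 and point masses at most $2^{1-\ell}$. The induced measure on $(e,h,h(u))$ has a density with respect to the uniform one. The second moment of this density is

$$2^{\ell+3}\sum_{u,u'}\nu(u)\nu(u')\Pr_h[h(u)=h(u')]\le 2^{\ell+3}\,(2^{1-\ell}+2^{-\ell-3})=17 .$$

By Cauchy–Schwarz,

$$\sum_u\nu(u)\,\mathrm{err}_\ell(u)\le\sqrt{17/s}.\tag{1}$$

The sets $U_\ell=\{u: 2^{-\ell}\le\Pr_r[g(r)=u]<2^{1-\ell}\}$ partition the range of $g$. Inequality (1) applies to the uniform distribution, and to the distribution of $g(r)$ restricted to $U_\ell$.

If $u$ is outside the range of $g$, then $(e,h,h(u))$ has a witness with probability at most $1/8$, by a union bound. If $u\in U_\ell$, the expected number of $w$ with $g(e(w))=u$ is some $\mu\ge1$. The points $e(w)$ are pairwise independent, so a witness exists with probability at least $\mu^2/(\mu+\mu^2)\ge1/2$. Hence, when $\mathrm{err}_\ell(u)\le1/16$, the circuit $C_\ell$ accepts with probability at least $13/16$ in the first case and at most $9/16$ in the second.

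By Hoeffding's inequality we can fix, for each $\ell$, $O(m)$ pairs $(e,h)$ that estimate this probability within $1/16$ for every $u$. Let $Q$ accept $u$ if, for every $\ell$, the circuit $C_\ell$ accepts for at least a fraction $11/16$ of these pairs. This is a nondeterministic circuit of size $H\cdot\mathrm{poly}(m)$. By (1) and Markov's inequality, it accepts a uniform $u$ with probability at least $1/2-1/8$, and accepts $g(r)$ with probability at most $1/8$.

For $H=2^{m^\varepsilon/2}$ and large $m$ this is impossible, so some $V_\ell$ is $(s,H)$-hard. Hardness is preserved when $s$ is increased. Assumption 2 follows, with a smaller exponent, and it implies Assumption 1. ∎

## 3. Tables and Extractors

The first construction describes many instances by one short seed. It is the combination of the designs of Nisan and Wigderson (1994) with pairwise independence, following Impagliazzo and Wigderson (1997).

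Let $K=2^n$. Let $q$ be the least power of two with $q\ge\max(N,2)$, and fix distinct $\beta_1,\dots,\beta_N\in\mathbb F_q$. For $i\in\{0,1\}^n$, let $P_i$ be the polynomial of degree less than $n$ whose coefficients are the bits of $i$. A *seed* is a triple $z=(U,A,v)$, with $U:\{1,\dots,N\}\times\mathbb F_q\to\mathbb F_2$, $A\in\mathbb F_2^{N\times n}$ and $v\in\mathbb F_2^N$. It defines the instances

$$x_i(z)=\big(U(k,P_i(\beta_k))\big)_{k=1}^N+Ai+v .$$

The map $(z,i)\mapsto x_i(z)$ has circuits of size $\mathrm{poly}(N,n)$.

**Definition 3 (Table)** *The table of $f:\{0,1\}^N\to\{0,1\}$ with seed $z$ is the string $T_z\in\{0,1\}^K$ given by $T_z(i)=f(x_i(z))$.*

Let $z[i\leftarrow x]$ be the seed obtained from $z$ by resetting the $N$ bits $U(k,P_i(\beta_k))$ so that the $i$-th instance becomes $x$.

**Lemma 1** *For random $z$, the instances $x_i(z)$ are uniform and pairwise independent, and $z[i\leftarrow x]$ is uniform among the seeds whose $i$-th instance is $x$. For fixed $z$ and $i'\ne i$, the instance $x_{i'}(z[i\leftarrow x])$ depends on fewer than $n$ bits of $x$.*

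*Proof.* The vectors $Ai+v$ are uniform and pairwise independent, and are independent of $U$. The map $z\mapsto z[i\leftarrow x]$ is $2^N$-to-one onto the seeds in question. Finally, bit $k$ of $x$ affects instance $i'$ only if $P_i(\beta_k)=P_{i'}(\beta_k)$, which holds for fewer than $n$ values of $k$. ∎

The second construction is an extractor. A function $E(y,e)$ is a *$(\kappa,\eta)$-extractor* if $E(y,e)$ is within distance $\eta$ of uniform whenever $y$ takes no value with probability above $2^{-\kappa}$ and $e$ is uniform and independent of $y$.

**Theorem 2 (Guruswami, Umans, & Vadhan, 2009)** *For all positive integers $\kappa\le m$ and all $\eta>0$, there is a polynomial-time computable $(\kappa,\eta)$-extractor with $|y|=m$, $|e|=O(\log m+\log(1/\eta))$, and at least $2\kappa/3$ output bits.*

We use this through a standard consequence (Zuckerman, 1997). Let $B$ be a set of outputs of density $p$. Then fewer than $2^\kappa$ strings $y$ satisfy $\Pr_e[E(y,e)\in B]>p+\eta$, since otherwise the uniform distribution on them would violate the definition. Likewise, fewer than $2^\kappa$ satisfy $\Pr_e[E(y,e)\in B]<p-\eta$.

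## 4. Reductions from Refutation to Compression

We now show that if tables can be approximately compressed to well below $\sqrt K$ bits, then the zeros of $f$ have short certificates on average.

The idea is to predict one entry by a weighted vote among all compressed descriptions, where descriptions gain weight by matching other entries. A nondeterministic circuit can certify that a total weight is large, but cannot compare two weights. Pairwise independence removes this difficulty. The average logarithm of the weight before the vote is nearly the same for most instances, so it can be wired into the circuit.

We write $\mathrm{dist}$ for the fraction of positions in which two strings differ.

**Theorem 3** *Let $f:\{0,1\}^N\to\{0,1\}$ be any function and $\mathrm{Dec}:\{0,1\}^D\to\{0,1\}^K$ a circuit, with $D\ge1$. Let $0<\gamma\le1/45$ and $t=\lceil D/\gamma\rceil$. Suppose that $K\ge t^2/\gamma$ and*

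$$\mathbb E_z\Big[\min_c\ \mathrm{dist}(\mathrm{Dec}(c),T_z)\Big]\le\gamma .$$

*Then some nondeterministic circuit of size $\mathrm{poly}(|\mathrm{Dec}|,K,N)$ differs from $1-f$ on at most a fraction $45\gamma$ of the inputs.*

*Proof.* We proceed in four steps.

*The vote.* Draw $z$ and indices $i_1,\dots,i_t$ independently. For $0\le k\le t$, let

$$W_k(c)=2^{|\{j\le k\ :\ \mathrm{Dec}(c)_{i_j}=T_z(i_j)\}|},\qquad Z_k=\sum_c W_k(c).$$

Then $\log Z_0=D$ and $D\le\log Z_k\le D+t$. Considering only the best $c$ for each $z$ gives $\mathbb E\log Z_t\ge(1-\gamma)t$. Hence there is a $k<t$ with

$$\mathbb E[\log Z_{k+1}-\log Z_k]\ge1-\gamma-D/t\ge1-2\gamma .$$

Fix this $k$, and write $I=(i_1,\dots,i_k)$, $i=i_{k+1}$, $Z=Z_k$ and $X=x_i(z)$. The instance $X$ is uniform. For $b\in\{0,1\}$ define

$$Z^b=\sum_cW_k(c)\,2^{[\mathrm{Dec}(c)_i=b]},\qquad d_b(x)=\mathbb E[\log(Z^b/Z)\mid X=x].$$

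We have $0\le d_b(x)\le1$. Since $Z^0+Z^1=3Z$,

$$d_0(x)+d_1(x)\le\log(9/4)<1.17.\tag{2}$$

Moreover $Z_{k+1}=Z^{f(X)}$, so $\mathbb E_x\,d_{f(x)}(x)\ge1-2\gamma$. By Markov's inequality, all but a fraction $20\gamma$ of the $x$ satisfy

$$d_{f(x)}(x)\ge0.9.\tag{3}$$

*The weight before the vote.* Let $\mu=\mathbb E\log Z$ and $\Theta(z)=\mathbb E_I\log Z-\mu$. As $I$ is independent of $(z,i)$, the function

$$\rho(x)=\mathbb E[\log Z\mid X=x]-\mu$$

equals $\mathbb E[\Theta(z)\mid X=x]$. Both $\Theta$ and $\rho$ have mean zero, and $\Theta$ ranges over an interval of length at most $t$. By Cauchy–Schwarz and pairwise independence,

$$\mathbb E_x\rho(x)^2=\mathbb E_z\Big[\Theta(z)\cdot\frac1K\sum_{i'}\rho(x_{i'}(z))\Big]\le\frac t2\sqrt{\frac{\mathbb E_x\rho(x)^2}{K}} .$$

Thus $\mathbb E_x\rho(x)^2\le t^2/(4K)\le\gamma/4$. By Chebyshev's inequality, all but a fraction $25\gamma$ of the $x$ satisfy

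$$|\rho(x)|\le0.1.\tag{4}$$

Call $x$ *good* if it satisfies (3) and (4). It suffices to build a circuit that is correct on good inputs. We have $\mathbb E[\log Z^0\mid X=x]=\mu+\rho(x)+d_0(x)$. For good $x$ this is at least $\mu+0.8$ if $f(x)=0$, and by (2) at most $\mu+0.37$ if $f(x)=1$.

*Removing the calls to $f$.* Let $\omega=(z,I,i)$ be uniform. By Lemma 1, the triple $(z[i\leftarrow x],I,i)$ is distributed as $\omega$ conditioned on $X=x$. Let $\hat Z(\omega,x)$ be the value of $Z^0$ on this triple, computed as if the table entry at $i$ were 0.

If $f(x)=0$, this convention changes nothing. Otherwise it changes the logarithm by at most the number of occurrences of $i$ in $I$, whose mean is at most $t/K\le\gamma^2<0.01$. So, for good $x$, the mean $\mathbb E_\omega\log\hat Z(\omega,x)$ is at least $\mu+0.8$ if $f(x)=0$, and at most $\mu+0.38$ if $f(x)=1$.

Now fix $\omega$. By Lemma 1, each table entry used by $\hat Z$ is a function of fewer than $n$ bits of $x$. It therefore has a lookup circuit of size $\mathrm{poly}(K)$. The number $\hat Z(\omega,x)$ counts the pairs $(c,J)$, with $J\subseteq\{1,\dots,k+1\}$, such that $\mathrm{Dec}(c)$ matches the entry at $i_j$ for every $j\in J$. Membership in this set of pairs is decided, given $x$, by a circuit of size $\mathrm{poly}(|\mathrm{Dec}|,K,N)$.

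*The certificate.* Let $R=200t^2(N+1)$. Since $\log\hat Z\in[D,D+t]$, Hoeffding's inequality shows that the average of $\log\hat Z(\omega,x)$ over $R$ random choices of $\omega$ misses its mean by more than $0.05$ with probability at most $2e^{-(N+1)}<2^{-N}$. Fix $\omega_1,\dots,\omega_R$ that are accurate for every $x$.

Let $\Pi(x)$ be the Cartesian product of the $R$ corresponding sets of pairs. For good $x$,

$$f(x)=0\ \Rightarrow\ |\Pi(x)|\ge2^{R(\mu+0.75)},\qquad f(x)=1\ \Rightarrow\ |\Pi(x)|\le2^{R(\mu+0.43)} .$$

Let $h$ be a random affine map over $\mathbb F_2$ with $\lceil R(\mu+0.6)\rceil$ output bits. In the first case, $h$ has no zero in $\Pi(x)$ with probability at most $2^{1-0.15R}$, by Chebyshev's inequality. In the second, it has a zero with probability at most $2^{-0.17R}$. Both bounds are below $2^{-N}$, so one $h$ works for all good $x$.

The circuit guesses an element of $\Pi(x)$ and checks that $h$ maps it to zero. Its size is as claimed, because $D\le t\le K$. ∎

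We apply this theorem with generators as the compressed descriptions. Fix a circuit $V$, computing $f$, and a time bound $\tau$.

**Definition 4 (Covering)** *A generator covers an instance $x$ if, with probability at least $\tau^{-3}$, its output contains a witness of $x$ as a substring. We denote by $\mathrm{miss}_S(z)$ the minimum, over all generators of size $S$ and time $\tau$, of the fraction of indices $i$ such that $x_i(z)$ has a witness but is not covered.*

Note that the generator is chosen after the seed.

**Theorem 4** *There are constants $a_0,a_1$ with the following property. Let $2\le s\le\tau$, let $V$ be $(s,\tau^{a_0})$-hard, and put $\gamma=1/(45s)$. Then $\log\tau\le s$. Moreover, if $S\ge1$ and $S^2s^{a_1}\le2^n\le\tau$, the tables of length $2^n$ satisfy $\mathbb E_z\,\mathrm{miss}_S(z)>\gamma$.*

*Proof.* The function $1-f$ has a circuit of size $2^{O(s)}$. Hence $\log\tau\le s$ if $a_0$ is large enough. It follows that a seed has at most $4s^2$ bits, and that a pair $c=(z,G)$ of a seed and a generator can be encoded in $D\le6Ss^2$ bits. For a suitable $a_1$ we then have $2^n\ge\lceil D/\gamma\rceil^2/\gamma$.

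Draw $\tau^3(D+n+1)$ random tapes. If $G$ covers $x_i(z)$, the probability that it outputs no witness of $x_i(z)$ on any of these tapes is at most $e^{-(D+n+1)}$. By a union bound over $c$ and $i$, we can fix tapes for which this never happens.

Let $\mathrm{Dec}(z,G)$ run $G$ on these tapes, and set bit $i$ to 1 iff some substring of some output is a witness of $x_i(z)$. This circuit has size $\mathrm{poly}(\tau)$. Its output differs from $T_z$ only at instances that have a witness and are not covered. Therefore

$$\min_c\mathrm{dist}(\mathrm{Dec}(c),T_z)\le\mathrm{miss}_S(z).$$

If the right-hand side had mean at most $\gamma$, Theorem 3 would give a nondeterministic circuit of size $\mathrm{poly}(\tau)$ that differs from $1-f$ on at most a fraction $1/s$ of the inputs. For large enough $a_0$, this contradicts hardness. ∎

## 5. Comparing the Space Efficiency of Formulae and Generators

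Theorem 4 only says that a generator misses a small part of one table. To amplify this, we require a model to exhibit nearly all available witnesses in a sample of the table. An extractor selects the sample, so that very few samples avoid the missing part. We impose this requirement on tables of all lengths at once, and each generator is then defeated by the table suited to its size.

**Theorem 5** *There is a constant $a$ with the following property. Let $2\le s\le\tau$ and $1\le\lambda\le\log\tau$, and suppose that an $(s,\tau^a)$-hard circuit exists. Then there is a 3-CNF formula $\varphi$ of size at most $s^a$, with $\lambda$ designated letters, such that:*

1. *every assignment to the designated letters extends to a model of $\varphi$;*
2. *for every $S$ and every generator $G$ of size $S$ and time $\tau$, there is a set $L$ of at most $S^3s^a$ assignments such that*

$$\Pr[\,G\text{ outputs a model of }\varphi\text{ whose designated part is not in }L\,]\le\tau^{-2}.$$

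*Proof.* Let $V$ be the hard circuit and $\gamma=1/(45s)$. Call an integer $n$ a *scale* if $s^{a_1}\le2^n\le2^\lambda$. For each scale put $S_n=\lfloor(2^n/s^{a_1})^{1/2}\rfloor$. By Theorem 4 there is a seed $z_n$, for tables of length $2^n$, with $\mathrm{miss}_{S_n}(z_n)>\gamma$. Let

$$Y_n=\{i: T_{z_n}(i)=1\},\qquad p_n=|Y_n|/2^n.$$

By Theorem 2, truncating the output if necessary, there is a $(\lceil3n/2\rceil,\gamma/4)$-extractor $E_n$ with a first argument of $4\lambda$ bits and an output of $n$ bits. Since $\lambda\le s$, its second argument takes $\mathrm{poly}(s)$ values.

Call a string $y'\in\{0,1\}^{4\lambda}$ *deficient* if $\Pr_e[E_n(y',e)\in Y_n]<p_n-\gamma/4$ for some scale $n$. Fewer than $\lambda2^{2\lambda}<2^{3\lambda}$ strings are deficient. We can therefore fix $y_0\in\{0,1\}^{3\lambda}$ that is not a prefix of any of them.

*The formula.* Consider a circuit whose inputs are $y\in\{0,1\}^\lambda$ and one candidate witness $w_{n,e}$ for each scale $n$ and each $e$. It accepts iff, for every scale $n$, the condition

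$$V\big(x_i(z_n),w_{n,e}\big)=1,\quad\text{where } i=E_n(y_0y,e),\tag{5}$$

holds for at least a fraction $p_n-\gamma/4$ of the values $e$. This circuit has size $\mathrm{poly}(s)$. Let $\varphi$ be its 3-CNF encoding, with the letters of each $w_{n,e}$ placed consecutively. The designated letters are those of $y$. Since no string $y_0y$ is deficient, the first claim holds.

*The list.* Let $G$ have size $S$, and let $n$ be least with $2^n\ge S^2s^{a_1}$. If $n>\lambda$, then $2^\lambda<S^2s^{a_1}$, and we let $L$ contain all assignments.

Otherwise $n$ is a scale and $S\le S_n$. Let $B\subseteq Y_n$ be the set of indices $i$ such that $G$ covers $x_i(z_n)$. By the choice of $z_n$, the density of $B$ is less than $p_n-\gamma$. Define

$$L=\{y:\ \Pr_e[E_n(y_0y,e)\in B]\ge p_n-\gamma/4\}.$$

By the extractor property, and for large enough $a$,

$$|L|<2^{\lceil3n/2\rceil}\le2\,(2S^2s^{a_1})^{3/2}\le S^3s^a .$$

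Suppose that $G$ outputs a model with $y\notin L$. Then (5) holds for more values $e$ than are mapped into $B$. So the output contains a witness of $x_i(z_n)$ for some $i\notin B$. For each such $i$ this has probability less than $\tau^{-3}$, and there are at most $2^n\le\tau$ indices. ∎

The exponent $a$ does not depend on $\lambda$. Under Assumption 1, the number $2^\lambda$ of assignments can therefore exceed any fixed power of $s$ while the list keeps its bound $S^3s^a$. Assumption 2 gives an exponential gap.

**Corollary 1** *Under Assumption 2, for all large $\lambda$ there is a 3-CNF formula $\varphi_\lambda$ of size $\mathrm{poly}(\lambda)$, with $\lambda$ designated letters, such that every assignment to these letters extends to a model. For every generator of size $S$ and time $2^{\lambda^2}$ there is a list of at most $S^3\,\mathrm{poly}(\lambda)$ assignments, such that the generator outputs a model with designated part outside the list with probability at most $2^{-\lambda^2}$.*

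*Proof.* Apply Theorem 5 with $\tau=2^{\lambda^2}$ and $s=\lceil(a\lambda^2)^{1/\varepsilon}\rceil$. ∎

In particular, any circuit of polynomial size that tries to extend a given assignment to a model of $\varphi_\lambda$ succeeds on only polynomially many assignments.

Theorem 5 does not by itself exclude uniform sampling, because most models might share a few designated parts. For this we use sparsity and a different formula. We enlarge $a$ so that it serves in both theorems.

**Theorem 6** *Let $s\ge2$ and $s^a\le2^\lambda\le\tau$, and suppose that a sparse $(s,\tau^a)$-hard circuit exists. Then there are satisfiable 3-CNF formulae $\psi$ and $\Psi$ of size at most $s^a$, with $\psi$ having at most $90s2^\lambda$ models, such that every generator $G$ of time $\tau$ and size $S\le(2^\lambda/s^a)^{1/2}$ satisfies the following:*

1. *$G$ lists all models of $\psi$ with probability less than $\tau^{-3}$;*
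2. *the output of $G$ is at distance at least $1-1/\tau$ from the uniform distribution on the models of $\Psi$.*

*Proof.* Take $K=2^\lambda$, $\gamma=1/(45s)$, and the largest permitted $S$. Let $M(z)$ be the number of pairs $(i,w)$ with $V(x_i(z),w)=1$. By sparsity $\mathbb E\,M(z)\le K$, so $M(z)>2K/\gamma$ has probability at most $\gamma/2$. By Theorem 4, $\mathrm{miss}_S(z)>\gamma/2$ has probability greater than $\gamma/2$. Fix $z$ with

$$M(z)\le2K/\gamma\qquad\text{and}\qquad\mathrm{miss}_S(z)>\gamma/2 .$$

Let $\psi$ encode the condition $V(x_i(z),w)=1$ on $(i,w)$, with the letters of $w$ placed consecutively. It has $M(z)\le90s2^\lambda$ models, and at least one. A generator that lists all of them with probability at least $\tau^{-3}$ covers every instance of the table that has a witness. This is impossible, which proves the first claim.

Let $\Psi$ be the conjunction of $r=\lceil8\gamma^{-2}\ln\tau\rceil=\mathrm{poly}(s)$ copies of $\psi$ on disjoint letters. Given $G$, consider the event that a string is a model of $\Psi$ in which, for some copy, $x_i(z)$ is not covered by $G$. For the output of $G$, this event has probability at most $K\tau^{-3}\le\tau^{-2}$.

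In a uniform model the copies are independent. Each has an uncovered instance with probability at least $(\gamma K/2)/(2K/\gamma)=\gamma^2/4$. So the event has probability at least $1-e^{-r\gamma^2/4}\ge1-\tau^{-2}$. The distance is at least $1-2\tau^{-2}\ge1-1/\tau$. ∎

## 6. Applications

We now apply Theorems 5 and 6 to four comparisons between representations.

### 6.1 Theory Approximation

When a formula $\varphi$ cannot be compiled exactly, Selman and Kautz (1996) propose to approximate it. A *lower bound* of $\varphi$ is a knowledge base all of whose models satisfy $\varphi$. We allow it to use additional letters. Call a formalism with a model-theoretic semantics *tractable* if entailment of clauses is decidable in polynomial time. Horn formulae, decision diagrams and decomposable negation normal forms are examples.

**Theorem 7** *Suppose that Assumption 2 holds, and let $F$ be any tractable formalism. For all large $\lambda$, the models of a lower bound of $\varphi_\lambda$ of size $S$ in $F$ have at most $S^3\,\mathrm{poly}(\lambda)$ distinct designated parts.*

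*Proof.* We may assume $S\le2^\lambda$. Consider a generator that stores the lower bound and draws a designated part $y$ at random. By an entailment query it tests whether $y$ extends to a model of the lower bound. If so, it fixes the other letters of $\varphi_\lambda$ one at a time, preserving this property.

The generator has size $S+\mathrm{poly}(\lambda)$ and, for large $\lambda$, runs in time $2^{\lambda^2}$. It outputs a model for each extendable $y$ with probability $2^{-\lambda}>2^{-\lambda^2}$. Hence all such $y$ belong to the list of Corollary 1. ∎

### 6.2 Default Logic

Cadoli et al. (2000) show that skeptical default logic has no polynomial-size model-preserving translation into Propositional Logic, unless the polynomial hierarchy collapses. Here a model of a default theory is an interpretation satisfying at least one extension. Under an average-case assumption at the second level of the hierarchy, a sound translation must lose almost all designated parts.

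**Theorem 8** *Suppose that Assumption 2 holds when all circuits in Definition 2 may contain SAT gates. Then for all large $\lambda$ there is a default theory $\Delta_\lambda$ of size $\mathrm{poly}(\lambda)$ whose models take all $2^\lambda$ values on $\lambda$ designated letters, and which has the following property. If every model of a propositional formula $\chi$ of size $S$, possibly with additional letters, restricts to a model of $\Delta_\lambda$, then the models of $\chi$ have at most $S^3\,\mathrm{poly}(\lambda)$ distinct designated parts.*

*Proof.* The proofs of Theorems 3–5 only evaluate $V$, $\mathrm{Dec}$ and $G$. Apart from the encoding in 3-CNF, they remain valid when all circuits and generators have a SAT oracle. With the parameters of Corollary 1, they give a circuit $C$ with SAT gates, of size $\mathrm{poly}(\lambda)$, whose accepted inputs satisfy both claims against generators with a SAT oracle.

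Acceptance of an input $u$ by $C$ can be written as $\exists p\,\forall q\ \theta(u,p,q)$, with $\theta$ a formula of polynomial size. Let $\Delta_\lambda$ have no facts and the defaults

$$\frac{:l}{l}\quad\text{for each literal } l \text{ over the letters of } u,p,\qquad\qquad\frac{:\neg\theta}{\mathit{false}} .$$

Its extensions are the deductive closures of the complete assignments to $u,p$ that entail $\theta$. Hence its models, restricted to $u$, are exactly the inputs accepted by $C$.

With a SAT oracle, entailment of clauses from $\chi$ takes polynomial time. The proof of Theorem 7 now applies. ∎

### 6.3 Model Enumeration

Model enumeration is one of the basic queries of Darwiche and Marquis (2002). It asks for all models, in time polynomial in the size of the representation and the number of models. The next theorem requires no other operation from the target language.

**Theorem 9** *Under the sparse version of Assumption 1, there is no constant $c$ such that every 3-CNF formula of size $m\ge2$ with $M$ models has a program of size $m^c$ that lists its models in time $(m+M)^c$.*

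*Proof.* Suppose that $c$ exists. Put $\lambda=\lceil(2ac+a)\log s\rceil$ and $\tau=(s^a+90s2^\lambda)^c$. Then $\tau^a$ is bounded by a fixed power of $s$, so Theorem 6 applies for some $s$. The program for $\psi$ has size at most $s^{ac}\le(2^\lambda/s^a)^{1/2}$ and time $\tau$, a contradiction. ∎

### 6.4 Markov and Bayesian Networks

A Markov network defines a distribution proportional to a product of nonnegative potentials. A Bayesian network defines one by conditional probability tables along an acyclic graph. We allow the latter to have arbitrary real entries and hidden variables with finite domains, and we consider its marginal on the visible variables.

**Theorem 10** *Under the sparse version of Assumption 1, there is no polynomial $p$ such that every Markov network of size $m$ is within distance $1-1/p(m)$ of a Bayesian network with at most $p(m)$ table entries. This holds already for $0/1$ potentials on at most three binary variables. Under the sparse version of Assumption 2, it also holds for $p(m)=2^{m^\eta}$, for some $\eta>0$.*

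*Proof.* The uniform distribution on the models of $\Psi$ is a Markov network with one potential per clause. We measure its size by that of $\Psi$. Suppose that $p$ exists. We may take it nondecreasing, and put $P=p(s^a)\ge2$.

Round the cumulative probabilities of the approximating Bayesian network to $O(\log P)$ bits, so that its distribution changes by at most $1/(2P)$. Sampling the variables in topological order is then a generator of size and time at most $P^c$, for a constant $c\ge1$. Its distance from the Markov network is at most $1-1/(2P)$.

Take $\lambda=\lceil\log(P^{2c}s^a)\rceil$ and $\tau=2^\lambda>2P$. This contradicts Theorem 6, provided that a sparse $(s,\tau^a)$-hard circuit exists. The sparse version of Assumption 1 supplies one if $p$ is a polynomial. That of Assumption 2 supplies one for large $s$ if $\eta=\varepsilon/(2a)$. ∎

### 6.5 Discussion

Table 1 collects the results.

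| Source | Target of size $S$ | Conclusion | Assumption |
|---|---|---|---|
| 3-CNF | generator of time $2^{\lambda^2}$ | $S^3\mathrm{poly}(\lambda)$ designated parts, up to probability $2^{-\lambda^2}$ (Cor. 1) | 2 |
| 3-CNF | tractable lower bound | $S^3\mathrm{poly}(\lambda)$ designated parts (Th. 7) | 2 |
| Default logic | propositional lower bound | $S^3\mathrm{poly}(\lambda)$ designated parts (Th. 8) | 2, with SAT gates |
| 3-CNF | output-polynomial enumerator | $S$ superpolynomial (Th. 9) | 1, sparse |
| Markov network | Bayesian network | $S$ superpolynomial (Th. 10) | 1, sparse |

Table 1: Space needed to produce models

A generator of size $S$ can store about $S/\mathrm{poly}(\lambda)$ models with distinct designated parts, up to the total of $2^\lambda$. The bound of Corollary 1 is thus tight up to a polynomial.

Some hardness assumption is unavoidable. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, a small circuit extends every designated assignment to a model. Our assumptions are not known to follow from the non-collapse of the polynomial hierarchy, and we do not derive that of Theorem 8 from super-bits.

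## 7. Related Work and Conclusions

Several ingredients of the proofs come from earlier work. The vote in Theorem 3 is the weighted majority method of Littlestone and Warmuth (1994), and the certificate is the set-size test of Goldwasser and Sipser (1986). Using an average, given as advice, to keep a prover honest is an idea of Feigenbaum and Fortnow (1993). Buresh-Oppenheim and Santhanam (2006) used pseudorandom generators to condense hardness into shorter truth tables. In our setting the usual reconstruction argument would predict $f$ with an NP oracle, which is no contradiction for $f$ in NP. Theorem 3 obtains co-nondeterministic certificates instead.

The form of the guarantee in Theorem 5 follows Shaltiel and Silbak (2024). Enlarging a domain through list recovery, which is the role of our extractors, is also familiar from their work and from multi-collision resistant hashing (Bitansky, Kalai, & Paneth, 2018). Hubáček, Naor, and Yogev (2017) derived hard total search problems from average-case hardness of NP, with instances drawn at random. In Theorem 5 the solver chooses its own instances. Unconditional lower bounds for approximate compilation into a specific circuit language were given by de Colnet and Mengel (2020). Theorem 7 is conditional, but applies to all tractable formalisms.

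In the classification of Cadoli et al. (2000), Propositional Logic is at the bottom of the model hierarchy, because its models are easy to check. We have shown that, if super-bits exist, it is nevertheless superpolynomially more space-efficient than any representation that produces the models efficiently, in each of the senses of Table 1.

Three questions remain open. The first is whether a worst-case assumption suffices. The second is whether sparsity can be removed from Theorem 6. The third is whether Theorem 5 can count whole models rather than designated parts, as the incompressible problems of Bitansky and Lin (2018) require.
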